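# A Tight Factor $\Theta(n)$ Between Feasible and Infeasible Path-Following in Wide Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare two paths for a fixed constraint matrix $A$ with $n$ columns. One is the ordinary central path. The other is the path of Roos's full-Newton step infeasible algorithm, started at a point $\zeta e$ that dominates an optimal solution. For each we count the line segments needed to follow it, in the worst case over right-hand sides, objectives and accuracies. We construct matrices with two rows for which the infeasible count is $\Omega(n^2)$ in a neighborhood of any prescribed width, whereas the feasible count is $O(n)$ at polynomial width. A factor $\Omega(n)$ is also lost on matrices with exponential counts, the feasible width then depending only on $n$. These examples are extremal: for every $A$, the infeasible count is at most $3n+1$ times the feasible one, provided that the neighborhood is widened polynomially.

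**Keywords:** Linear optimization, infeasible interior-point method, central path, straight-line complexity, lower bound.

**AMS Subject Classification:** 90C05, 90C51

## 1 Introduction

A feasible Interior-Point Method (IPM) follows the central path of a given problem. An infeasible IPM (IIPM) follows the centers of perturbed problems while the perturbation is driven to zero. We study the cost of this perturbation for the Linear Optimization (LO) pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A$ has full row rank and $n\ge2$ columns.

Roos [9] designed an IIPM that reduces the gap and the residuals by a constant factor in $O(n)$ full Newton steps. He conjectured that it can match the $O(\sqrt n)$ bound of feasible IPMs. Gu and Roos [6] refuted the estimate on which this conjecture was based, and the method was later simplified in [10]. All of this concerns short steps, whose number grows with the required accuracy.

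A different line of work asks how many steps are needed if they may be arbitrarily long. Vavasis and Ye [11] bounded this number in terms of $A$ alone. Mizuno et al. [7] gave an instance with quadratically many of the crossover events used in that analysis. Allamigeon et al. [1] showed that exponentially many segments may be needed. The *straight-line complexity* of [2] determines the best number of iterations of a feasible path-following method up to polynomial factors, and it led to a strongly polynomial algorithm for generalized flows [3]. Initialization is delicate in this theory, because the usual devices change the matrix. For instance, the bound in [4] involves the straight-line complexities of several auxiliary problems.

The homotopy of [9] leaves $A$ unchanged. So one may pose Roos's question for each matrix separately: is the infeasible path as easy to follow as the feasible central paths of the same matrix? An additive loss of order $n$ is easy to see. If $A=I$, every central path is a ray, but the infeasible path bends $n$ times when the entries of $b$ have very different sizes. We show that the loss is in fact multiplicative, and we determine its order.

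Let $S^{\rm f}_K(A)$ and $S^{\rm inf}_K(A)$ denote the worst-case numbers of segments for the two paths, when all products $x_js_j$ must stay within a factor $K$ of $\mu$. Precise definitions are in Section 2. Throughout, the infeasible start dominates an optimal solution, as in [9]. We prove the following.

- Every matrix with two rows has $S^{\rm f}_{18n^4}\le4n+4$. For every $K$ and $n\ge6$, some such matrix has $S^{\rm inf}_K>(\lfloor n/3\rfloor-1)^2$ (Theorem 3.3).
- For infinitely many $n$, a factor $n/60$ is lost on top of an exponential feasible bound. Here the feasible width depends only on $n$ (Theorem 3.4).
- Every matrix satisfies $S^{\rm inf}_{K^+}\le(3n+1)S^{\rm f}_K$, where $K^+$ is polynomial in $n$ and $K$ (Theorem 4.2). In the narrow neighborhood used in [9], $O(n^3\log(nK))\,S^{\rm f}_K$ segments suffice (Corollary 4.3).

The lower bounds hold whatever search directions and step sizes are used. The upper bounds assert that short polygons exist, and do not provide an algorithm for finding them. We know of no earlier comparison of the two counts for arbitrary matrices.

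Section 2 reduces the counting of segments to the counting of turns. Section 3 contains the examples and Section 4 the matching upper bound. Section 5 discusses what remains open, and the appendix deals with the narrow neighborhood.

Products, quotients, absolute values and inequalities of vectors are componentwise. The all-one vector is $e$, and $\|\cdot\|$ is the Euclidean norm. We write $L$ for the null space of $A$, and $M:=4n$.

## 2 Paths, polygons and turns

### 2.1 The two paths

If $(P)$ and $(D)$ satisfy the interior-point condition (IPC), then for each $\mu>0$ exactly one feasible pair $(x(\mu),s(\mu))$ satisfies $xs=\mu e$. These pairs form a *feasible path* of $A$.

Now assume only that optimal solutions exist. We call $\zeta>0$ *admissible* if some optimal pair satisfies $\bar x+\bar s\le\zeta e$. The perturbed problems of [9] have the constraints

$$Ax=(1-\nu)b+\nu\zeta Ae,\qquad A^Ty+s=(1-\nu)c+\nu\zeta e,\qquad 0<\nu\le1. \tag{1}$$

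They satisfy the IPC [9, Lemma 3.1]. Their centers for $\mu=\nu\zeta^2$ form an *infeasible path* of $A$, which we also denote by $(x(\mu),s(\mu))$. It is a curve on the surface of centers studied in [8].

In both cases, a nonnegative pair is *feasible at $\mu$* if it satisfies the linear constraints that belong to $\mu$. For such a pair, $x-x(\mu)\in L$ and $s-s(\mu)\in L^\perp$. Orthogonality gives

$$\sum_{j=1}^n\left(\frac{x_j}{x_j(\mu)}+\frac{s_j}{s_j(\mu)}\right)=n+\frac{x^Ts}{\mu}. \tag{2}$$

Dividing $b$ and $c$ by $\zeta$, we may assume $\zeta=1$ whenever convenient. Then $\mu=\nu$ and

$$x(\nu)\in\bar x+\nu p+L,\qquad s(\nu)\in\bar s+\nu q+L^\perp, \tag{3}$$

where $p:=e-\bar x$ and $q:=e-\bar s$ lie in $[0,1]^n$.

Part (i) of the next lemma is from [9, Section 4.6]. For feasible paths, part (ii) goes back to [11].

**Lemma 2.1** *(i) On an infeasible path with $\zeta=1$, one has $e^T(x(\nu)+s(\nu))\le2n$.*

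*(ii) On either kind of path, $\mu\le\mu'$ implies $x(\mu)\le Mx(\mu')$ and $s(\mu)\le Ms(\mu')$.*

**Proof:** The vectors $\bar x+\nu p$ and $\bar s+\nu q$ are at least $\nu e$, and their inner product is at most $n\nu$. Substituting them in (2) gives (i).

On a feasible path, (ii) follows by applying (2) at $\mu'$ to $(x(\mu),s(\mu))$. On an infeasible path, put $\Delta=\nu'-\nu$ and apply (2) at $\nu'$ to $(x(\nu)+\Delta p,\ s(\nu)+\Delta q)$. By (i), this pair has inner product at most $n\nu+2n\Delta+n\Delta^2\le3n\nu'$. $\square$

### 2.2 Neighborhoods and polygons

For $K\ge2$, let $\mathcal N_K$ consist of the triples $(x,s,\mu)$ such that $(x,s)$ is feasible at $\mu$ and

$$K^{-1}\mu e\le xs\le K\mu e.$$

A *$K$-polygon* over $[\mu_0,\mu_1]$ is a polygonal curve in $\mathcal N_K$ that starts at $\mu=\mu_1$ and ends at $\mu=\mu_0>0$. The algorithm of [9] traces such a curve, with an absolute constant $K$. Indeed, along each of its steps, $xs$ is a convex combination of the target $\mu e$ and the values of $xs$ at the two ends.

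For a given path and interval, consider the least number of segments of a $K$-polygon. We define $S^{\rm f}_K(A)$ as the supremum of this number over all feasible paths of $A$ and all compact intervals. We define $S^{\rm inf}_K(A)$ in the same way, using the infeasible paths for all $b$, $c$ and admissible $\zeta$.

**Lemma 2.2** *If $(x,s,\mu)\in\mathcal N_K$, then all entries of $x/x(\mu)$ and $s/s(\mu)$ lie in $[1/(2nK^2),\,2nK]$.*

**Proof:** The upper bound follows from (2). The lower bound follows because the product of the two vectors is at least $e/K$. $\square$

### 2.3 Turns

For $\Gamma>1$, we call $[\mu,\mu']$ a *$\Gamma$-turn* if some index $j$ satisfies

$$x_j(\mu')\ge\Gamma x_j(\mu)\quad\text{and}\quad s_j(\mu')\ge\Gamma s_j(\mu).$$

Whenever we count turns, they are required to have disjoint interiors. The next lemma adapts the relation between straightness and polarization found in [2].

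**Lemma 2.3** *Consider either kind of path over a compact interval.*

*(i) If it has at most $T$ $\Gamma$-turns, where $\Gamma\ge M$, then there is a $2\Gamma$-polygon with at most $T+1$ segments.*

*(ii) If it has $T$ $\Gamma$-turns, where $\Gamma\ge17n^2K^5$, then every $K$-polygon has at least $T+1$ segments.*

**Proof:** (i) Start at the left end, and make a cut as soon as the current interval becomes a $\Gamma$-turn. This gives at most $T+1$ intervals $[\mu,\mu']$. By continuity, the centers at their ends satisfy

$$\min\{x'_j/x_j,\ s'_j/s_j\}\le\Gamma\quad\text{for all } j. \tag{4}$$

On the chord between these centers, the $j$-th product equals

$$(1-t)^2\mu+t^2\mu'+t(1-t)(x_js'_j+x'_js_j).$$

The parameter $(1-t)\mu+t\mu'$ equals the same expression with $\mu+\mu'$ in the last bracket. Hence the ratio of product to parameter lies between $1$ and

$$\frac{\mu'}{\mu+\mu'}\left(\frac{x_j}{x'_j}+\frac{s_j}{s'_j}\right). \tag{5}$$

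By (4) and Lemma 2.1, this number lies in $[1/(2\Gamma),2M]$.

(ii) It suffices to show that no segment spans a turn $[\mu,\mu']$, since then every turn contains the parameter of a vertex in its interior. Suppose that a segment has points $(x,s)$ at $\mu$ and $(x',s')$ at $\mu'$. Put $t=4n^2K^3/\Gamma<1$. For the index of the turn, Lemma 2.2 gives $x_j\le tx'_j$ and $s_j\le ts'_j$.

Consider the convex combination with weight $t$ on $(x',s')$. Its $j$-th product is at most $4t^2K\mu'$, and its parameter is at least $t\mu'$. Thus $4tK^2\ge1$, which means $\Gamma\le16n^2K^5$, a contradiction. $\square$

## 3 Lower bounds

### 3.1 Idea underlying the construction

Among parallel inequalities, only the tightest matters for the feasible region. Such redundant inequalities can bend a central path [5], but we shall see that each adds at most one large turn. In (1), however, parallel inequalities can move at different speeds, so that they become tightest one after another. With two families of them we make a polytope grow alternately in two directions. Its center then passes through the same sequence of turns many times.

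### 3.2 The construction

Let $g_1,\dots,g_a$ be linear forms on $\mathbf R^m$ that are all positive at some point, and let $\mathcal C$ be the cone on which they are nonnegative. Let $\phi_1,\phi_2$ be linear forms that are nonnegative on $\mathcal C$, such that $\{y\in\mathcal C:\phi_1(y)\le1,\ \phi_2(y)\le1\}$ is bounded. We define the *profile*

$$\psi_j(\lambda):=\max\{g_j(y):y\in\mathcal C,\ \phi_1(y)\le\lambda,\ \phi_2(y)\le1\},\qquad \lambda>0.$$

A $\Gamma$-turn of the profile is an interval over which, for some $j$, both $\psi_j(\lambda)$ and $\lambda/\psi_j(\lambda)$ grow by a factor of at least $\Gamma$.

Fix $H>1$ and an integer $k\ge1$. Choose $y^\circ$ with all $g_j(y^\circ)>0$ and with $\phi_1(y^\circ),\phi_2(y^\circ)\le H^{-2k}$. For $\tau\ge0$, consider the system

$$\begin{aligned}
g_j(y+\tau y^\circ)&\ge0, &&1\le j\le a,\\
\phi_1(y)&\le H^i+\tau H^{-i}, &&0\le i<k,\\
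\phi_2(y)&\le H^i+\tau H^{-i-1}, &&0\le i<k.
\end{aligned} \tag{6}$$

After division by its coefficient of $\tau$, each inequality has the form $A_j^Ty\le c_j+\tau$. We add one more inequality of this form, whose column is minus the sum of the others. We choose its constant so large that its slack is at least $H^{2k}$ on the polytope (6), for all $\tau\in[0,H^{2k}]$.

This defines $c$ and a matrix $A$ of rank $m$ with $n=a+2k+1$ columns and $Ae=0$. We take $b=0$.

**Lemma 3.1** *Suppose that the profile has $T$ $(12n\Gamma)$-turns in $[1,H]$. Then, for every admissible $\zeta$, the infeasible path has $kT$ $\Gamma$-turns in the range $\nu\ge1/(1+\zeta)$.*

**Proof:** Put $\tau=\nu\zeta/(1-\nu)$. Then (1) reads

$$Ax=0,\qquad A^Ty+s=(1-\nu)(c+\tau e).$$

The last inequality forces $\zeta\ge H^{2k}$. Hence $1\le\tau\le H^{2k}$ implies $1/(1+\zeta)\le\nu\le1/2$.

Let $(x,s)$ be the center. Since $Ax=0$, every feasible slack $s'$ satisfies $x^Ts'=x^Ts$, that is, $\sum_js'_j/s_j=n$. So $s_j$ is at least $1/n$ times the largest feasible value of the $j$-th slack.

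Let $0\le l<k$ and $H^{2l}\le\tau\le H^{2l+1}$. Then

$$\tau H^{-l}\le\min_i\,(H^i+\tau H^{-i})\le2\tau H^{-l},\qquad H^l\le\min_i\,(H^i+\tau H^{-i-1})\le2H^l.$$

The upper bounds come from $i=l$. For the lower bounds, one of the two summands suffices for each $i$.

After translation by $\tau y^\circ$, the polytope (6) is therefore $\mathcal C\cap\{\phi_1\le P,\ \phi_2\le Q\}$, where $P/(\tau H^{-l})$ and $Q/H^l$ lie in $[1,3]$. By homogeneity, the maximum of $g_j$ on it is between $1$ and $3$ times $H^l\psi_j(\tau/H^{2l})$. It follows that

$$\frac1{2n}\le\frac{g_j(y^\circ)\,s_j}{H^l\,\psi_j(\tau/H^{2l})}\le3,\qquad 1\le j\le a.$$

Moreover, $x_j=\mu/s_j$, and $\mu/\tau=\zeta(1-\nu)$ varies by a factor of at most $2$. So each turn of the profile gives a $\Gamma$-turn of the path, for each of the $k$ values of $l$. $\square$

### 3.3 Problems with two constraints

We first bound all feasible paths.

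**Lemma 3.2** *If $A$ has two rows, then $S^{\rm f}_{18n^4}(A)\le4n+4$.*

**Proof:** If $b=0$, then $s(\mu)$ is constant and there are no turns. So let $b\neq0$, let $(\bar x,\bar s)$ be optimal, and let $\mu\le\mu_1$. Put

$$s^1=s(\mu_1),\qquad G=\bar x^Ts^1,\qquad t=\bar x^Ts(\mu)/G,\qquad z(t)=(1-t)\bar s+ts^1.$$

The dual objective is monotone along the central path, so $0<t\le1$.

The dual feasible slacks $s'$ with $\bar x^Ts'=tG$ satisfy $\sum_js'_j/s_j(\mu)=n$. They form a bounded segment through $z(t)$, whose direction $v$ does not depend on $t$. The largest value of $s'_j$ on this segment is

$$z_j(t)+|v_j|\min_{i:\,v_iv_j<0}\frac{z_i(t)}{|v_i|},$$

where the second term is omitted if $v_j=0$.

By (2), $\bar s\le ns^1$. Hence $\hat z_i(t):=\max\{\bar s_i,ts^1_i\}$ satisfies $\hat z_i/n\le z_i\le2\hat z_i$. Define

$$\sigma_j(t):=\max\Big\{\hat z_j(t),\ |v_j|\min_{i:\,v_iv_j<0}\frac{\hat z_i(t)}{|v_i|}\Big\}.$$

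Then $\sigma_j(t)/n^2\le s_j(\mu)\le4\sigma_j(t)$.

Next we compare $t$ with $\hat t:=\min\{1,\mu/G\}$. From $tG\le n\mu$ we get $t\le n\hat t$. Also,

$$x(\mu)^Tz(\hat t)=x(\mu)^T\bar s+\hat tG\le(n+1)\mu.$$

Thus $z(\hat t)\le(n+1)s(\mu)$, and so $\hat t\le(n+1)t$. Since $\sigma_j(t)$ is nondecreasing and $\sigma_j(t)/t$ is nonincreasing, the ratio $s_j(\mu)/\sigma_j(\hat t)$ varies by a factor of at most $4n^3(n+1)\le8n^4$.

Each $\sigma_j$ consists of pieces that are constant or proportional to $t$. We count the breakpoints of all these functions together.

- The functions $\hat z_i$ contribute at most $n$.
- Only two different minima occur, and their index sets are disjoint. A minimum can change from constant to proportional only at a breakpoint of one of its $\hat z_i$. The opposite changes alternate with these, and so contribute at most $n+2$.
- Each minimum is nondecreasing, and nonincreasing after division by $t$. Comparing it with $\bar s_j$ and $ts^1_j$ thus adds at most two breakpoints for each $j$.

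Including $\mu=G$, the functions $\mu\mapsto\sigma_j(\hat t)$ have at most $4n+3$ breakpoints in all. Every $9n^4$-turn contains one in its interior. Now apply Lemma 2.3(i). $\square$

**Theorem 3.3** *For every $n\ge6$ and $K\ge2$ there is a rational $2\times n$ matrix $A$ with*

$$S^{\rm f}_{18n^4}(A)\le4n+4,\qquad S^{\rm inf}_K(A)>(\lfloor n/3\rfloor-1)^2.$$

*The lower bound holds for a single problem with this matrix and for every admissible $\zeta$.*

**Proof:** Let $k=\lfloor n/3\rfloor-1$, and let $r\ge204n^3K^5$ be an integer. On $\mathbf R^2$, take $\phi_1=y_1$, $\phi_2=y_2$ and the forms

$$g_j=y_1+r^{2j}y_2\quad(1\le j\le k),\qquad g_{k+1}=y_1,\qquad g_{k+2}=y_2.$$

Repeat the last form if necessary, so that the construction has $n$ columns.

For $j\le k$ we have $\psi_j(\lambda)=\lambda+r^{2j}$, so $[r^{2j-1},r^{2j+1}]$ is an $r$-turn. With $H=r^{2k+1}$, Lemma 3.1 gives $k^2$ turns with $\Gamma=17n^2K^5$. The theorem follows from Lemmas 2.3(ii) and 3.2. $\square$

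### 3.4 Problems with exponentially many turns

Theorem 3.3 still allows a bound of the form $O(S^{\rm f})$ plus a polynomial in $n$. We now exclude this.

We use the following result [1, Theorem 30]. For every $r$ and every $\gamma\in(0,1)$ there is an LO problem with $O(r)$ variables and a compact range of positive duality gaps with this property: every feasible polygonal curve that crosses the range, and satisfies $xs\ge\gamma(x^Ts/n)e$ throughout, has at least $2^{r-1}$ segments.

**Theorem 3.4** *For infinitely many $n$ there are numbers $K_0$ and $S\ge2^{\Omega(n)}$, depending only on $n$, with the following property. For every $K\ge2$, some matrix $A$ with $n$ columns satisfies*

$$S^{\rm f}_{K_0}(A)\le S,\qquad S^{\rm inf}_K(A)\ge nS/60.$$

**Proof:** *A profile from a feasible path.* Consider a problem with $d$ variables that satisfies the IPC. Let $L_0$ be its null space, let $(\bar x,\bar s)$ be optimal, and fix $\mu_0>0$. On the space $\{(s,\pi):s-\pi\bar s\in L_0^\perp\}$, take the $d+1$ forms $s_1,\dots,s_d,\pi$, together with

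$$\phi_1=\frac{\bar x^Ts}{d\mu_0},\qquad\phi_2=\pi.$$

On this space, $x(\mu)^Ts=\bar x^Ts+\pi\,x(\mu)^T\bar s$. This gives the boundedness required in Section 3.2, and also the upper bound in

$$s_j(\mu)\le\psi_j(\mu/\mu_0)\le2d\,s_j(\mu),\qquad 1\le j\le d. \tag{7}$$

The lower bound comes from the point $(s(\mu),1)$. This profile is a homogeneous version of the max central path of [2].

*The extremal number of turns.* Each $\psi_j$ is the value function of a parametric problem with $d+3$ inequalities. It is concave, positive and nondecreasing. So it has at most $2^{d+3}$ pieces $\alpha+\beta\lambda$, with $\alpha,\beta\ge0$. A $\frac52$-turn inside one piece must contain $\alpha/\beta$ in its interior. By (7), a feasible path therefore has at most $d\,2^{d+4}$ $5d$-turns.

Consider the largest number of $\Gamma$-turns on any feasible path with $d$ variables. For $\Gamma\ge5d$ this is a finite integer, and it is nonincreasing in $\Gamma$. Hence it equals a constant $f(d)$ for all $\Gamma\ge\Gamma(d)$, say.

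Adding a variable that is fixed by a new equation shows that $f$ is nondecreasing. The quoted result and Lemma 2.3(i) give $f(d)\ge2^{\Omega(d)}$. Since $f(d)\le d\,2^{d+4}$, infinitely many $d$ satisfy

$$f(d+4)\le17f(d).$$

Fix such a $d$, sufficiently large, and put $k=d$ and $n=3d+2$.

*The infeasible count.* Given $K$, choose a feasible path with $d$ variables that has $f(d)$ turns of size $2d\cdot12n\cdot17n^2K^5$. Choose $\mu_0$ and $H$ such that these lie in $[\mu_0,H\mu_0]$, and construct $A$ as in Section 3.2. By (7) and Lemmas 3.1 and 2.3(ii), we have $S^{\rm inf}_K(A)>d\,f(d)$.

*The feasible count.* Take any feasible path of $A$. Positive column scaling does not affect turns, so we may assume that the columns within each of the two parallel families are equal. Keep only a tightest inequality of each family. The reduced problem has $d+4$ variables and satisfies the IPC.

Let $x_*(\mu),s_*(\mu)$ be the central coordinates of the reduced problem for one retained inequality. The slacks in its family are $\hat s_i=s_*+\Delta_i$, with constants $\Delta_i\ge0$. Put

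$$\hat x_i=\frac{x_*\,\hat s_i^{-1}}{\sum_l\hat s_l^{-1}}.$$

Then $\mu/k\le\hat x_i\hat s_i\le\mu$. Do this for both families, and leave the other coordinates unchanged. This gives points $(\hat x,\hat s,\mu)\in\mathcal N_k$ for the full problem.

Let $\Gamma'=\max\{2\Gamma(d+4),\,M+1\}$ and $\Gamma=(2nk^2)^2\Gamma'$. By Lemma 2.2, over a $\Gamma$-turn with index $i$, both $\hat s_i$ and $\mu/\hat s_i$ grow by a factor of at least $\Gamma'$. If $i$ is in neither family, this is a $\Gamma'$-turn of the reduced path.

If $i$ is in a family, then $s_*\ge(\Gamma'-1)\Delta_i$ at the right end of the turn. By Lemma 2.1, $s_*\le\hat s_i\le2s_*$ for all larger $\mu$. So every later turn with index $i$ is a $\Gamma'/2$-turn of the reduced path.

Hence there are at most $f(d+4)+2k\le18f(d)$ $\Gamma$-turns. Take $K_0=2\Gamma$ and $S=18f(d)+1$. Lemma 2.3(i) gives $S^{\rm f}_{K_0}(A)\le S$, and $d\,f(d)\ge nS/60$ for large $d$. $\square$

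## 4 The matching upper bound

We show that an infeasible path can be cut into $O(n)$ arcs, each of which imitates a feasible path of the same matrix. Throughout this section $\zeta=1$, and $\nu$ ranges over an interval $[\bar\nu,1]$ with $\bar\nu>0$.

**Theorem 4.1** *The interval $[\bar\nu,1]$ can be cut into at most $3n+1$ subintervals with the following property. For each of them there are a partition $U\cup V\cup R$ of the indices and a feasible path $(x^*(\cdot),s^*(\cdot))$ of $A$ such that, throughout the subinterval,*

$$\frac1{4M}\le x_j(\nu)\le M\quad(j\in U),\qquad \frac1{4M}\le s_j(\nu)\le M\quad(j\in V),$$

$$M^{-151}\le\frac{x_j(\nu)}{x^*_j(\nu)}=\frac{s^*_j(\nu)}{s_j(\nu)}\le M^{151}\quad(j\in R).$$

The proof takes the next three subsections. The perturbation is harmless in coordinates where both $x_j$ and $s_j$ are small. Each other coordinate will in effect be fixed or made free. A determinant controls how often this choice has to be revised. We make no attempt to optimize exponents.

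### 4.1 Monotone weights

Let $t_j$ be the least $\nu\in[\bar\nu,1]$ with $\max\{x_j(\nu),s_j(\nu)\}\ge1/4$. It exists because $x(1)=s(1)=e$. Call $j$ *primal* if $x_j(t_j)\ge1/4$, and *dual* otherwise.

We first cut at all the $t_j$. Between consecutive cuts, let $U$ and $V$ consist of the primal and the dual indices, respectively, for which $t_j$ is at most the left endpoint. Let $R$ contain the remaining indices. Lemma 2.1 gives the bounds claimed for $U$ and $V$. For $j\in R$ we have $x_j,s_j\le1/4$, and so

$$\nu\le x_j(\nu)/4,\qquad\nu\le s_j(\nu)/4. \tag{8}$$

For $\nu\le t_j$, define

$$w_j(\nu):=\max_{\bar\nu\le\nu'\le1}\ \min\{1,\nu/\nu'\}\,x_j(\nu').$$

For $\nu>t_j$, put $w_j(\nu)=w_j(t_j)$ if $j$ is primal, and $w_j(\nu)=w_j(t_j)\nu/t_j$ if $j$ is dual. Then $w$ is continuous and nondecreasing, and $w/\nu$ is nonincreasing.

By Lemma 2.1, $x_j\le w_j\le Mx_j$ for $\nu\le t_j$. Beyond $t_j$, the coordinate $x_j$ (for primal $j$) or $s_j$ (for dual $j$) stays between $1/M$ and $2M$ times its value at $t_j$. Therefore

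$$M^{-3}x(\nu)\le w(\nu)\le M^3x(\nu). \tag{9}$$

These properties are preserved if we exchange $(x,L,U,w)$ with $(s,L^\perp,V,\nu/w)$.

### 4.2 Choice of the remaining cuts

Let $W=\operatorname{diag}(w(\nu))$ and $L_\nu=W^{-1}L$. The orthogonal projection onto $L_\nu^\perp$ is

$$\Pi(\nu)=WA^T(AW^2A^T)^{-1}AW.$$

In the semidefinite order, $AW^2A^T$ is nondecreasing and $AW^2A^T/\nu^2$ is nonincreasing. Between cuts, $w_U$ and $w_V/\nu$ are constant. So the principal submatrices $\Pi_{VV}$ and $(I-\Pi)_{UU}$ are both nondecreasing there.

Put $\eta=M^{-19}$ and

$$\Phi(\nu):=\det\big(I+\eta^{-2}\Pi_{VV}\big)\,\det\big(I+\eta^{-2}(I-\Pi)_{UU}\big).$$

This function is continuous and nondecreasing between cuts. It does not decrease when $U$ or $V$ gains an index, because the corresponding Schur complement is at least $1$. Moreover,

$$1\le\Phi\le(1+\eta^{-2})^n<\eta^{-2n-1}.$$

We make a further cut whenever $\Phi$ has grown by the factor $1/\eta$ since the previous cut. There are at most $2n$ such cuts, and hence at most $3n+1$ subintervals.

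Fix a subinterval, with left endpoint $\nu_0$. For each of the two matrices in $\Phi$, the generalized eigenvalues of its value at $\nu$ relative to its value at $\nu_0$ are at least $1$. Their product is at most $1/\eta$, so each of them is at most $1/\eta$. For every vector $v$ supported on $V$, this gives

$$\|\Pi(\nu)v\|^2\le\eta\|v\|^2+\eta^{-1}\|\Pi(\nu_0)v\|^2. \tag{10}$$

The same inequality holds for $I-\Pi$ and vectors supported on $U$.

### 4.3 Construction of the feasible problem

Let $\rho_j$ equal $\eta$, $1$ and $1/\eta$ on $U$, $R$ and $V$, respectively. Choose a basis $B$ of $A$ that maximizes

$$|\det A_B|\prod_{j\in B}\rho_jw_j(\nu_0).$$

Put $C=(U\cup V)\cap B$ and $D=(U\cup V)\setminus B$. For $j\notin B$, let $g^j\in L_{\nu_0}$ be the vector supported on $B\cup\{j\}$ with $g^j_j=1$. By Cramer's rule and the choice of $B$,

$$|g^j_i|\le\rho_i/\rho_j. \tag{11}$$

Fix $\nu$ in the subinterval, and write $x=x(\nu)$ and $w=w(\nu)$. By (3),

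$$h:=x-x(\nu_0)-(\nu-\nu_0)p\in L.$$

Lemma 2.1 gives $\nu e=xs\le Mx/2$ and $x(\nu_0)\le Mx$. Hence $|h|\le2Mx\le2M^4w$. We remove the entries of $h$ on $D$ in two steps.

*The entries on $D\cap V$.* For $j\in D\cap V$, let $v^j$ agree with $g^j$ on $V$ and vanish elsewhere. By (11),

$$\|v^j\|^2\le n,\qquad\|\Pi(\nu_0)v^j\|^2\le\|v^j-g^j\|^2\le n\eta^2.$$

So (10) gives $\|\Pi(\nu)v^j\|\le\sqrt{2n\eta}\le M^{-9}$.

The vectors $z^j=v^j-\Pi(\nu)v^j$ lie in $L_\nu$. Their restrictions to $D\cap V$ form a matrix that differs from the identity by at most $M^{-9}$ in each entry. Hence there are coefficients $|\alpha_j|\le4M^4$ such that

$$h':=h-W\sum_{j\in D\cap V}\alpha_jz^j\in L$$

vanishes on $D\cap V$. Outside $V$ we have $|h'-h|\le M^{-4}w\le x/4$.

*The entries on $D\cap U$.* Here $w_j=w_j(\nu_0)$ and $|h'_j|\le4M^4w_j$. Therefore

$$h'':=h'-W(\nu_0)\sum_{j\in D\cap U}\frac{h'_j}{w_j}\,g^j\in L$$

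vanishes on all of $D$. By (9) and (11), on $R$ we have

$$|h''-h'|\le M^5\eta^{-1}w(\nu_0)\le M^{27}x(\nu_0).$$

The second correction is large, but only relative to the fixed point $x(\nu_0)$, so a short multiple of $h''$ preserves positivity. Indeed, combining both steps with (8) gives

$$|h''-x|\le x/2+2M^{27}x(\nu_0)\quad\text{on }R,$$

and consequently

$$M^{-29}x\le x(\nu_0)+M^{-28}h''\le2Mx\quad\text{on }R. \tag{12}$$

The argument has a dual version. For $i\in B$, the vector with entry $1$ at $i$, entries $-g^j_i$ at $j\notin B$, and zeros elsewhere lies in $L_{\nu_0}^\perp$. These vectors satisfy (11) with $1/\rho$ in place of $\rho$. By the symmetry noted in Section 4.1, we obtain $\ell''\in L^\perp$ that vanishes on $C$ and satisfies (12) with $s$ in place of $x$. Both $h''$ and $\ell''$ are bounded uniformly over the subinterval.

Now let $\Omega$ be a large number, and define

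$$x^\circ_R=x_R(\nu_0),\quad x^\circ_C=\Omega e,\quad x^\circ_D=0,\qquad s^\circ_R=s_R(\nu_0),\quad s^\circ_C=0,\quad s^\circ_D=\Omega e.$$

Consider the problem with data $(A,Ax^\circ,s^\circ)$, which does not depend on $\nu$. Since $D\cap B=\emptyset$ and $C\subseteq B$, there are $d^x\in L$ and $d^s\in L^\perp$ with $d^x_D=e$ and $d^s_C=e$. The pair

$$\tilde x=x^\circ+M^{-28}h''+\frac\nu\Omega\,d^x,\qquad \tilde s=s^\circ+M^{-28}\ell''+\frac\nu\Omega\,d^s$$

satisfies the linear constraints of this problem.

As $\Omega\to\infty$, the products $\tilde x_j\tilde s_j/\nu$ tend to $1$ on $C\cup D$, uniformly in $\nu$. On $R$, by (12), $\tilde x$ and $\tilde s$ are eventually within a factor $M^{30}$ of $x(\nu)$ and $s(\nu)$. So for one large $\Omega$ the problem satisfies the IPC, and $(\tilde x,\tilde s,\nu)\in\mathcal N_{M^{60}}$ throughout the subinterval.

By Lemma 2.2, the $\nu$-center of this problem is within a factor $M^{121}$ of $(\tilde x,\tilde s)$. This proves Theorem 4.1. $\square$

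### 4.4 Complexity analysis

**Theorem 4.2** *Let $K\ge2$ and $K^+=(4n)^{305}K^5$. Then every matrix $A$ satisfies*

$$S^{\rm inf}_{K^+}(A)\le(3n+1)\,S^{\rm f}_K(A)\qquad\text{and}\qquad S^{\rm f}_{K^+}(A)\le S^{\rm inf}_K(A).$$

**Proof:** Put $S=S^{\rm f}_K(A)$, $\Gamma_0=17n^2K^5$ and $\Gamma=M^{302}\Gamma_0$. Consider a family of $\Gamma$-turns of an infeasible path. At most $3n$ of them have a cut in their interior.

Each of the others lies in one subinterval. By Theorem 4.1 its index belongs to $R$, and it is a $\Gamma_0$-turn of the corresponding feasible path. By Lemma 2.3(ii), a subinterval contains at most $S-1$ such turns. So the family has at most $(3n+1)S-1$ members. Since $2\Gamma\le K^+$, Lemma 2.3(i) gives the first inequality.

For the second, take a feasible path over a compact interval, and let $\zeta\to\infty$ with $\nu=\mu/\zeta^2$. The pair $(1-\nu)(x(\mu),s(\mu))+\nu\zeta(e,e)$ satisfies (1) and tends uniformly to $(x(\mu),s(\mu))$. By Lemma 2.2, the two paths are eventually within a factor $16n$ of each other. Every $\Gamma$-turn of the feasible path is then a $\Gamma_0$-turn of the infeasible path, and Lemma 2.3 applies again. $\square$

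Theorems 3.3 and 3.4 show that $3n+1$ cannot be replaced by $o(n)$. This remains true if $K^+$ is replaced by any function of $n$ and $K$, and a polynomial in $n$ is added to the bound. Together with Lemma 3.2, the theorem also shows that the worst infeasible count for two constraints is $\Theta(n^2)$, at every width above a fixed polynomial in $n$.

Finally, recall the proximity measure of [9], namely $\delta=\frac12\|v-v^{-1}\|$ with $v=\sqrt{xs/\mu}$, and its threshold $1/8$.

**Corollary 4.3** *Let $K\ge2$. Over any compact interval, every infeasible path of $A$ can be followed by a polygon on which $\delta\le1/8$ and which has $O(n^3\log(nK))\,S^{\rm f}_K(A)$ segments.*

**Proof:** The proofs of Theorem 4.2 and Lemma 2.3(i) give at most $(3n+1)S^{\rm f}_K(A)$ intervals that satisfy (4), with $\log\Gamma=O(\log(nK))$. Apply Lemma A.1 to each of them. $\square$

## 5 Concluding remarks

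No choice of directions or step sizes makes the homotopy of [9] as cheap as feasible path-following for every matrix. In wide neighborhoods the worst loss is a factor of order $n$, and it occurs already with two constraints. On the other hand, any polynomial bound on the feasible count of a matrix carries over to its infeasible paths, without reference to auxiliary matrices. By column scaling, the upper bounds extend to every start with $x^0s^0=\mu^0e$, $x^0\ge\bar x$ and $s^0\ge\bar s$.

Our lower bounds concern the total number of steps. In Theorem 3.3 the turns are spread over a range of $\log\nu$ of length $\Omega(n^2\log(nK))$. So the examples do not contradict a bound of $O(\sqrt n)$ steps per constant reduction of $\nu$.

If both paths must be followed with the same constant width, the worst ratio of the two counts is $\Omega(n)$, by the example $A=I$, and $O(n^3\log n)$, by Corollary 4.3. We have not determined its exact order.

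## A A technical lemma

The use of critical values below follows the treatment of feasible paths in [2, 11]. Here we must also control the perturbation vectors $p$ and $q$.

**Lemma A.1** *Suppose that the ends of an interval $[\nu_0,\nu_1]$ of an infeasible path satisfy (4), with $\Gamma\ge M$. Then the interval can be crossed by $O(n^2\log\Gamma)$ chords of the path, on each of which $\delta\le1/8$.*

**Proof:** Take $\zeta=1$. The number (5) is a convex combination of $r_j$ and $1/r_j$, where $r_j$ may be taken to be either $x'_j/x_j$ or $s'_j/s_j$. So if $\|\log r\|\le1/5$ for some such choice, then the chord satisfies $\delta\le\sinh(1/10)<1/8$.

*Short chords.* Let a dot denote differentiation with respect to $\nu$. Put $u=\nu\dot x/x$ and $\bar u=\nu\dot s/s=e-u$. By (3), the vectors $u-sp$ and $\bar u-xq$ are orthogonal. Their sum is $e-sp-xq$, so Lemma 2.1(i) gives $\|u\|,\|\bar u\|\le5n$. Hence every chord with $\log(\nu'/\nu)\le1/(25n)$ is acceptable.

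*Critical values.* Let $B$ consist of the indices with $x_j(\nu_1)\le\Gamma x_j(\nu_0)$, and let $N$ be its complement. Put $w_B=x_B(\nu_0)$, $w_N=(\nu/\nu_0)x_N(\nu_0)$ and $W=\operatorname{diag}(w)$. By (4) and Lemma 2.1, $w$ is within a factor $M\Gamma$ of $x$. Below, $\lesssim$ hides a factor $\Gamma^{O(1)}$.

Choose an orthonormal basis $\{f^i\}$ of $W(\nu_0)L^\perp$ that diagonalizes the quadratic form $\|f_N\|^2$. Then the vectors $(f^i_B,(\nu/\nu_0)f^i_N)$ form an orthogonal basis of $W(\nu)L^\perp$. The *critical values* are $\nu_0$, $\nu_1$ and those numbers $\nu_0\|f^i_B\|/\|f^i_N\|$ that are positive and finite. Put

$$\omega(\nu)=\max_{t\ \text{critical}}\ \min\{\nu/t,\ t/\nu\}.$$

After normalization, each basis vector has a $B$-part or an $N$-part of norm at most $\omega$. For $\xi\in L$, the inner products of $W^{-1}\xi$ with these two parts are opposite. Expanding $W\sigma$ in the basis, we obtain

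$$|\xi_N^T\sigma_N|\le\sqrt n\,\omega\,\|W^{-1}\xi\|\,\|W\sigma\|,\qquad\xi\in L,\ \sigma\in L^\perp. \tag{13}$$

*Long chords.* By (3), we may take $\xi=\nu\dot x-x+x(\nu_0)-\nu_0p$ and $\sigma=\nu(\dot s-q)$. Then

$$\frac\xi x=-\bar u+\frac{x(\nu_0)}x-\frac{\nu_0}\nu\,sp,\qquad\frac\sigma s=\bar u-xq.$$

Both vectors have norm $\lesssim1$. On $N$ we have $x(\nu_0)/x\lesssim\nu_0/\nu\le\omega$ and $x\lesssim\nu/\nu_1\le\omega$. Dividing (13) by $\nu$ therefore gives $\|\bar u_N\|^2\lesssim\omega$. By symmetry, $\|u_B\|^2\lesssim\omega$.

Remove all $\nu$ that lie within a factor $\Gamma^\kappa$ of a critical value, where $\kappa$ is a large absolute constant. At most $n+1$ intervals remain, and on each of them

$$\int\sqrt\omega\,\frac{d\nu}\nu\le4\Gamma^{-\kappa/2}.$$

So the vector $(\log x_B,\log s_N)$ changes by at most $1/5$ in norm on such an interval, and one chord suffices. The removed set consists of $O(n)$ intervals of total logarithmic length $O(n\log\Gamma)$. It can be crossed by $O(n^2\log\Gamma)$ short chords. $\square$
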